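# Tight Limits of Optimistic Learning with Fixed Points in Multi-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anagnostides, Daskalakis, Farina, Fishelson, Golowich and Sandholm (STOC '22) obtained polylogarithmic internal regret in self-play by running Optimistic Multiplicative Weights Update (OMWU) over a set of deviations and playing a fixed point of their mixture. Their proof rests on the Markov chain tree theorem, and they asked whether it extends to the other linear deviations of the Φ-regret framework. We show that in general it does not. With just two deviations on a three-dimensional polytope, every learning rate suffers regret $\Omega(\sqrt T)$ in some two-player zero-sum game. In higher dimension the same holds when OMWU is replaced by any deterministic regret minimizer.

We also determine how far the method does extend. The relevant parameter is the *shadow size* $\sigma$ of the strategy polytopes, the largest number of vertices of a planar projection. With $m\ge3$ players and $K$ deviations, the worst-case regret at the best learning rate is $\min\{\sigma\sqrt m\log K,\sqrt{T\log K}\}$, up to a factor $O(\log T)$. The upper bound replaces the tree theorem by a geometric bound on fixed points of mixtures with complex weights.

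## 1 Introduction

A learner facing an adversary must accept regret of order $\sqrt T$ after $T$ rounds. Players who all run the same algorithm can do better, because their losses become predictable [SALS15]. In particular, OMWU has polylogarithmic external regret in every normal-form game [DFG21], and so converges quickly to coarse correlated equilibria.

Stronger equilibrium concepts require small regret against a richer set $\Phi$ of deviations. The standard reduction, due to Gordon, Greenwald and Marks [GGM08], learns a mixture of deviations and plays its fixed point. For internal regret this is the algorithm of Stoltz and Lugosi [SL05]. Anagnostides et al. [ADF+22] proved that its optimistic version has regret $O(m\log n\log^4T)$ with $m$ players and $n$ actions. The tree theorem writes the fixed point as a ratio of polynomials with nonnegative coefficients, and they used this to identify the dynamics with OMWU on arborescences.

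They expected this equivalence to persist for general linear deviations, and posed the extension of their results as an open problem. Fast rates have since been proved in extensive-form games, using a logarithmic barrier [AFS23, PM26]. For general polytopes, the best bound we know of that is independent of the number of vertices scales as $T^{1/3}$, and it requires perturbing the fixed point [PM26]. This leaves the following question.

> *On which strategy sets does the fixed-point reduction preserve fast convergence for every set of deviations, and at what price?* (♠)

### 1.1 Contributions

Write Φ-OMWU for the reduction instantiated with OMWU. Our first result says that self-play may give it no advantage over the adversarial setting.

**Theorem 1.1.** *For every $T\ge64$ there are a polytope $X\subset\mathbb R^3$ and two deviations on $X$ with the following property. For every learning rate $\eta>0$, there is a symmetric two-player zero-sum game on $X\times X$ in which Φ-OMWU has regret $\Omega(\sqrt T)$.*

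The proof also covers the Euclidean and log-barrier regularizers. If the fixed point is stabilized by a *reset* of any strength, as in [PM26], the same construction gives $\Omega(T^{1/3})$, and that exponent is tight. The example can also be made combinatorial.

**Corollary 1.2.** *For $d\ge31$, Theorem 1.1 holds for a polytope with vertices in $\{0,1\}^d$, with the bound $\Omega(\min\{2^{d/8},\sqrt T\})$.*

Thus the dimension and the number of deviations do not control the regret. Let $\sigma(X)$ be the largest number of vertices of an affine image of $X$ in the plane. This parameter answers (♠) in the worst case.

**Theorem 1.3.** *Let $K\ge2$ and $T\ge\max\{2,\log K\}$. Consider $m$-player games in which every strategy set has shadow size at most $\sigma$, every player has at most $K$ deviations, and all players run Φ-OMWU with a common learning rate.*

1. *If $m\ge3$ and $\sigma\ge6$, there is a single such game in which, at every learning rate, some player has regret $\Omega(\min\{\sigma\sqrt m\log K,\sqrt{T\log K}\})$.*
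2. *There is a learning rate at which, in every such game, every player has regret $O(\min\{\sigma\sqrt m\log K\log T,\sqrt{T\log K}\})$.*

One might hope to recover a bound polylogarithmic in $K$ and $T$ by replacing OMWU with a recent constant-regret algorithm. No deterministic black-box replacement achieves this.

**Theorem 1.4.** *For every $T$ and every deterministic external regret minimizer $\mathcal R$, there is a symmetric two-player zero-sum game, with dimension at most $7T$ and at most $4T$ deviations, in which the reduction instantiated with $\mathcal R$ has regret at least $\sqrt T/4$.*

All these lower bounds concern the fixed-point reduction; they do not apply to arbitrary uncoupled dynamics. As a by-product of the upper bound, we also sharpen both main theorems of [ADF+22] for their own algorithms (Corollary 4.3).

### 1.2 Overview of Techniques

**Lower bounds: sensitive fixed points.** Two deviations rotate an $N$-gon in opposite directions by an angle of order $1/N$. Keeping the polygon invariant costs a contraction of only $1/N^2$. Hence an imbalance of $1/N$ between the two weights moves the fixed point by a constant. A learner with $\eta\gg1/N$ overshoots, and we choose losses that lock it into a cycle of length two. A slower learner needs $\Omega(N)$ rounds to exploit even a constant loss.

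**Upper bound: shadows in place of trees.** Higher-order smoothness follows once the fixed point stays bounded when the weights acquire small complex phases. To bound it, we solve a dual equation whose solution projects $X$ onto a polygon with at most $\sigma$ vertices. At each vertex, every deviation points inward. Phases of size $\alpha$ spoil the resulting inequality only for a set of directions of measure $2\sigma\alpha$, and the remaining directions suffice.

### 1.3 Further Related Work

The closest work is that of Pollatos and Marchesi [PM26]. They prove first-order stability of fixed points on sequence-form polytopes, and introduce the reset because fixed points on other polytopes can be unstable. Their algorithm uses a barrier over all linear maps, so our $T^{1/3}$ bound concerns the reset technique and does not apply to that algorithm literally. Anagnostides, Farina and Sandholm [AFS23] found formulas with positive coefficients for trigger deviations.

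For external regret, Ha [Ha26] improved the bound for OMWU to $O(\sqrt m\log n\log T)$. Our Proposition 4.2 is an abstract form of that result and follows the same outline. Dagan et al. [DEEK26] use cycles to prove exponential lower bounds for OMWU at a fixed learning rate and long horizons. By Ha's theorem, tuning the rate to the horizon removes that obstruction; it does not remove ours. Other algorithms attain constant external regret [LFO26, ALM26, SP26, HL26] and constant swap regret [Mai26] in normal-form games.

Several of our tools have older sources. Detecting a small bias by opposite small rotations is an idea of Aaronson and Drucker [AD11] for quantum automata. The saturating counter is due to Hellman and Cover [HC70]. Dmitriev and Dynkin [DD46] used invariant polygons to locate the eigenvalues of a single stochastic matrix. Section 5 uses a resisting oracle in the manner of [NY83].

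## 2 Preliminaries

Player $i\in\{1,\dots,m\}$ has a compact convex strategy set $X_i$ and a loss $\Lambda_i:\prod_jX_j\to[-1,1]$ that is affine in each argument. A *deviation* is an affine map $X_i\to X_i$, and $\Phi_i$ is a finite set of deviations. In round $t$ the player observes $\ell^{(t)}=\Lambda_i(\cdot,x_{-i}^{(t)})$. Dropping the player index, the regret is
$$\mathrm{Reg}^T=\max_{\phi\in\Phi}\sum_{t=1}^T\Big(\ell^{(t)}(x^{(t)})-\ell^{(t)}(\phi(x^{(t)}))\Big).$$
All implied constants are universal.

**The fixed-point reduction.** A regret minimizer outputs $p^{(t)}\in\Delta(\Phi)$. The player plays a fixed point $x^{(t)}$ of $\phi_{p^{(t)}}$, where $\phi_p=\sum_\phi p[\phi]\phi$, and feeds back $L^{(t)}[\phi]=\ell^{(t)}(\phi(x^{(t)}))$. Then $\mathrm{Reg}^T$ equals the external regret of the minimizer. In Φ-OMWU,
$$p^{(t)}\propto\exp\theta^{(t)},\qquad \theta^{(t)}=-\eta\Big(\sum_{s<t}L^{(s)}+L^{(t-1)}\Big),\qquad L^{(0)}=0.\tag{1}$$

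**Resets.** Fix $x^\circ\in X$. For $\kappa>0$, let $x_\kappa(p)$ solve
$$\sum_\phi p[\phi]\,(x-\phi(x))+\kappa(x-x^\circ)=0.\tag{2}$$
Deviations are nonexpansive in the norm with unit ball $X-X$, so this point is unique and lies in $X$. As a bounded rational function of $\kappa$, it has a limit $x(p)$ as $\kappa\downarrow0$, and $x(p)$ is a fixed point of $\phi_p$. When there are several fixed points, the reduction plays $x(p)$. In our lower bounds the fixed points played are unique.

Playing *with reset $\kappa$* means playing $x_\kappa(p)$ instead. Then $\mathrm{Reg}^T$ differs from the minimizer's regret by at most $2\kappa T$.

**Two deviations.** If $\Phi=\{\phi_+,\phi_-\}$, put $\tau=p[\phi_+]-p[\phi_-]$ and $g=(L[\phi_+]-L[\phi_-])/2$. The minimizer's regret is
$$\sum_t\tau^{(t)}g^{(t)}+\Big|\sum_tg^{(t)}\Big|,\tag{3}$$
and (1) becomes
$$\tau^{(t)}=-\rho\Big(\sum_{s<t}g^{(s)}+g^{(t-1)}\Big)\tag{4}$$
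with $\rho(y)=\tanh(\eta y)$. Call $\rho:\mathbb R\to[-1,1]$ a *link* if it is odd, continuous, nondecreasing, and concave on $[0,\infty)$. Optimistic FTRL with the Euclidean or log-barrier regularizer also has the form (4) for a link, at every learning rate.

## 3 A Lower Bound in Three Dimensions

### 3.1 The Construction

Let $N\ge8$ and $\omega=2/N$. Let $P\subset\mathbb C$ be a convex polygon lying between the centered discs of radii $1-2\omega^2$ and $1$. The regular $N$-gon qualifies, since $\cos(\pi/N)\ge1-8/N^2$. Define
$$X=P\times[-1,1],\qquad \phi_\pm(z,b)=\big((1-4\omega^2\pm\mathrm i\omega)z+\omega^2,\ \pm1\big).$$
As $\omega\le1/4$, we have $|1-4\omega^2\pm\mathrm i\omega|\le1-3\omega^2$. So both maps preserve $X$.

With reset $\kappa\ge0$ towards $(z^\circ,b^\circ)$, equation (2) has the unique solution
$$z=z_0\,y(\tau),\qquad y(\tau)=\frac{\delta}{\delta-\mathrm i\tau},\qquad b=\frac{\tau+\kappa b^\circ}{1+\kappa},\tag{5}$$
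where $\delta=4\omega+\kappa/\omega$ and $z_0=(\omega^2+\kappa z^\circ)/(4\omega^2+\kappa)$.

For an affine function $f:P\to[-\frac12,\frac12]$, consider the symmetric zero-sum game
$$\Lambda_1=-\Lambda_2=b_1f(z_2)-b_2f(z_1).\tag{6}$$
Two players following the same rule stay in the same state. Hence $g^{(t)}=g(\tau^{(t)})$ for a function $g$ determined by $f$.

**Claim 3.1.** *Suppose $\kappa\le\omega^2/200$. For all $a\in\mathbb R$ and $\beta\in\mathbb C$, there is a real affine $f$ with $\max_P|f|\le|a|+10|\beta|$ for which*
$$g(\tau)=a+\operatorname{Re}\Big(\beta\,\frac{-\tau^2+\mathrm i\delta\tau}{\tau^2+\delta^2}\Big).$$

*Proof.* The fraction equals $y(\tau)-1$. Take $f(z)=c+\operatorname{Re}(\alpha z/z_0)$. Then
$$g=c+\operatorname{Re}(\alpha y)-\omega b\operatorname{Re}(\mathrm i\alpha y).$$
By (5) and the identity $\mathrm i\tau y=\delta(y-1)$, this is a constant plus $\operatorname{Re}(\chi\alpha y)$, where $\chi=1-\omega(\delta+\mathrm i\kappa b^\circ)/(1+\kappa)$. Set $\alpha=\beta/\chi$, and choose $c$ so that $g(0)=a$. Then $|c|\le|a|+\frac54|\alpha|$. The bound on $f$ follows from $|\chi|\ge2/3$ and $|z_0|\ge1/5$. ∎

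### 3.2 Bounding the Regret from Below

**Theorem 3.2.** *Let $T\ge2$. For every link $\rho$, every reset $\kappa\ge0$ and every $x^\circ$, there is a game (6) in which both players, following (4), have regret $\Omega(\min\{N,T/N^2\})$. If $\kappa=0$, the bound is $\Omega(\min\{N,T/N\})$.*

Taking $N=\lfloor\sqrt T\rfloor$ proves Theorem 1.1. For $T\ge512$, taking $N=\lfloor T^{1/3}\rfloor$ gives $\Omega(T^{1/3})$ for all resets.

*Proof.* Put $a_0=1/200$.

*Case 1: $\kappa>\omega^2/200$ or $\rho(2a_0)<\delta$.* Choose $\epsilon\in\{\pm1\}$ with $\epsilon b^\circ\ge0$, and let $f\equiv\epsilon/2$. Then $g\equiv\epsilon/2$. The regret of round $t$ against $\phi_{-\epsilon}$ is
$$\frac{1+\epsilon b^{(t)}}2\ge\frac12\Big(1-\frac{\rho(t/2)}{1+\kappa}\Big)\ge0,$$
and in round 1 it is at least $1/2$.

If $\kappa>\omega^2/200$, each round contributes $\Omega(N^{-2})$. Otherwise $\delta=\Theta(1/N)$, and concavity gives $\rho(t/2)\le50\delta t$. Each round $t\le1/(100\delta)$ then contributes at least $1/4$, for a total of $\Omega(\min\{N,T\})$.

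*Case 2: $\kappa\le\omega^2/200$ and $\rho(2a_0)\ge\delta$.* By continuity, some $a\in(0,a_0]$ satisfies $a\rho(2a)=a_0\delta$. Put $q=\rho(2a)$ and $s=\rho(a)$, so that $q\ge\delta$ and $0\le s\le q$. Let
$$B=\frac{2a(q^2+\delta^2)}{q(q+s)}\le4a,\qquad\beta=B\Big(1-\frac{\mathrm is}{\delta}\Big).$$
Then $|\beta|\le4\sqrt2\,aq/\delta\le6a_0$. Claim 3.1 supplies $f$ with $|f|\le1/2$ and
$$g(\tau)=a-B\,\frac{\tau(\tau-s)}{\tau^2+\delta^2}.$$
In particular $g(0)=g(s)=a$ and $g(-q)=-a$. Induction in (4) now gives the entire trajectory:
$$(\tau^{(t)})_t=(0,-q,s,-q,s,\dots),\qquad(g^{(t)})_t=(a,-a,a,-a,a,\dots).$$
Every product $\tau^{(t)}g^{(t)}$ is nonnegative, and in even rounds it equals $aq=a_0\delta$. By (3),
$$\mathrm{Reg}^T\ge a_0\delta\lfloor T/2\rfloor-2\kappa T\ge\frac{\omega T}{150}-\frac{\omega T}{400}=\Omega(T/N).\qquad∎$$

### 3.3 Consequences

Any deviation on a polytope lifts to a Markov chain on its vertices. So the issue with tree-type formulas is their degree, which here cannot be bounded in terms of the dimension and $K$.

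**Proposition 3.3.** *Suppose the fixed point in Section 3.1, with $\kappa=0$, can be written as $\sum_\gamma c_\gamma p^\gamma v_\gamma/\sum_\gamma c_\gamma p^\gamma$, with monomials $p^\gamma$ of degree $D$, coefficients $c_\gamma\ge0$, and points $v_\gamma$. Then $D\ge\pi N/16$.*

*Proof.* Let $u=p[\phi_+]/p[\phi_-]$. By (5), $z$ has a pole at $u=(1-\mathrm i\delta)/(1+\mathrm i\delta)$, so the denominator vanishes there. A nonzero polynomial of degree at most $D$ with nonnegative coefficients has no root $u\neq0$ with $D|\arg u|<\pi$, because its terms lie in an open half-plane. Here $|\arg u|\le2\delta=16/N$. ∎

*Proof of Corollary 1.2.* Let $k=\lfloor(d-7)/4\rfloor$ and $N=\lfloor\min\{2^{k/2},\sqrt T\}\rfloor$. Let $P$ be the convex hull of the points of $2^{-k}\mathbb Z^2$ in the unit disc. It contains the disc of radius $1-\sqrt2\cdot2^{-k}\ge1-2\omega^2$, so Theorem 3.2 applies to $X$.

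Put $M=2^{k+1}$, and identify each grid coordinate affinely with an integer $s\in[0,M]$. Encode $s$ by two $(k+1)$-bit numbers $U,V$ and a bit $c$ satisfying $s=V-U+Mc$. With one more bit for $b$, this uses $4k+7\le d$ bits; fix any remaining bits to zero. Decoding is an affine map $\pi$. Let $Y$ be the convex hull of the strings that decode into $X$.

Given $s$, draw $U$ uniformly, and set $V=(U+s)\bmod M$ and $c=\mathbf 1\{U+s\ge M\}$. This always encodes $s$. Each bit of $U$ and $V$ has mean $1/2$, and $c$ has mean $s/M$. These means are affine in $s$, so they define an affine map $\iota$ with $\pi\iota=\mathrm{id}$. It sends the vertices of $X$, and hence all of $X$, into $Y$.

On $Y$, use the deviations $\iota\phi_\pm\pi$ and the losses $\Lambda_i(\pi\cdot,\pi\cdot)$. The unique fixed point for weights $p$ is $\iota(x(p))$. The trajectory of the weights and the regret are therefore unchanged. ∎

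## 4 Tight Bounds in Terms of the Shadow Size

A simplex on $n$ actions has shadow size $n$. The vertex count of a Minkowski sum of polygons, or of the convex hull of their union, is at most the sum of their vertex counts. Hence a sequence-form polytope has shadow size at most its number of terminal sequences, although it may have exponentially many vertices.

### 4.1 One Game for All Learning Rates

*Proof of Theorem 1.3(1).* Set
$$k=\Big\lfloor\frac{\sigma-2}4\Big\rfloor,\qquad w=\max\Big\{\frac6{k\sqrt{m-2}},\ \sqrt{\frac{\log K}T}\Big\}.$$
Each player $i<m$ mixes over the $4k+2\le\sigma$ actions $(c,b)\in\{-k,\dots,k\}\times\{\pm1\}$. The loss is $b_i\operatorname{sgn}\big(\sum_{j<m,\,j\ne i}c_j\big)$, with $\operatorname{sgn}0=0$. There are two deviations:

- $\phi_+$ sets $b=1$ and replaces $c$ by $\min\{c+1,k\}$.
- $\phi_-$ sets $b=-1$ and, with probability $e^{-2w}$, replaces $c$ by $\max\{c-1,-k\}$.

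Player $m$ chooses $x\in[0,1]$ and loses $x$. This player has $K$ constant deviations, one to $0$ and the others to distinct points of $[\frac12,1]$.

*Small rates: $\eta\le10w$.* In round 1, and whenever $\eta t\le\log K$, player $m$ puts weight at most $2/3$ on the deviation to $0$. Such a round contributes regret at least $1/6$, and no round contributes negatively. The total is $\Omega(\min\{T,(\log K)/w\})$, as required.

*Large rates: $\eta>10w$.* The players $i<m$ share the weights $p[\phi_\pm]\propto e^{\pm\vartheta}$, where $\vartheta^{(t)}=-\eta(\sum_{s<t}g^{(s)}+g^{(t-1)})$. Their chain has a unique stationary distribution, since $(k,1)$ is reachable from every state. By detailed balance, its $c$-marginal is proportional to $e^{2yc}$, where $y=\vartheta+w$.

Thus $g^{(t)}=G(y^{(t)})$, where $G(y)$ is the expected sign of a sum $S$ of $m-2$ independent draws from this marginal. The function $G$ is odd and nondecreasing. At $y=w$,
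$$\Pr[S\le0]\le\mathbb E\,e^{-2wS}=\Big(\frac1{2k+1}\sum_c\cosh(2wc)\Big)^{-(m-2)}\le\frac1{1+\frac23(m-2)w^2k^2}\le\frac1{25}.$$
So $G(w)\ge0.9$.

Define $\mu_t=w/\eta-\sum_{s\le t}g^{(s)}+g^{(t)}/2$. Then
$$y^{(t+1)}/\eta=\mu_t-\tfrac32g^{(t)},\qquad\mu_{t+1}=\mu_t-\tfrac12\big(g^{(t)}+g^{(t+1)}\big).$$
We prove by induction that $(-1)^{t+1}g^{(t)}\ge0.9$ and $|\mu_t|\le0.6$. Initially $g^{(1)}=G(w)$ and $|\mu_1|\le0.5$.

Assume both statements up to time $t$. Then $y^{(t+1)}$ has sign opposite to $g^{(t)}$, and $|y^{(t+1)}|\ge0.75\eta>w$. This proves the first statement at time $t+1$. It also shows that each step of $\mu$ up to time $t+1$ has size at most $0.05$, so the second statement holds unless $|\mu_t|>0.55$.

Suppose $\mu_t>0.55$; the other sign is symmetric. Then $t\ge2$ and $\mu_{t-1}>0.5$, so
$$\big(y^{(t)}+y^{(t+1)}\big)/\eta=\mu_{t-1}+\mu_t-\tfrac32\big(g^{(t-1)}+g^{(t)}\big)>1.05-0.15>0.$$
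As $G$ is odd and nondecreasing, $g^{(t)}+g^{(t+1)}\ge0$. Hence $0.5<\mu_{t+1}\le\mu_t$, which completes the induction.

For $t\ge2$, it follows that $\vartheta^{(t)}$ has the sign of $g^{(t)}$ and that $|\vartheta^{(t)}|\ge0.65\eta\ge w$. By (3), the regret is at least $0.9(T-1)\tanh w=\Omega(\sqrt{T\log K})$. ∎

### 4.2 Fixed Points with Complex Weights

**Lemma 4.1 (Shadow lemma).** *Suppose $\sigma(X)\le\sigma$ and $0<\sigma\alpha<\pi/2$. For every finite set $\Phi$ of deviations, $x(\cdot)$ extends holomorphically, and invariantly under positive scaling, to*
$$S_\alpha=\{p\in(\mathbb C\setminus\{0\})^\Phi:\ |\arg p[\phi]|<\alpha\text{ for all }\phi\}.$$
*Moreover, every complex-valued affine function $f$ satisfies*
$$|f(x(p))|\le\frac{\max_X|f|}{\cos(\sigma\alpha)}\qquad(p\in S_\alpha).$$

*Proof.* Work in the affine hull of $X$. Fix $p\in S_\alpha$ and $\kappa>0$, and write the left side of (2) as $Mx-v$. For a complex linear functional $\zeta$ and $y\in X$,
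$$\zeta(My-v)=\sum_\phi p[\phi]\big(\zeta(y)-\zeta(\phi(y))\big)+\kappa\big(\zeta(y)-\zeta(x^\circ)\big).$$

Call a unit complex number $\nu$ *good* for $\zeta$ if a single point $y_\nu\in X$ maximizes $\operatorname{Re}(\nu e^{\mathrm i\gamma}\zeta)$ over $X$ for all $|\gamma|\le\alpha$. The polygon $\zeta(X)$ has at most $\sigma$ edge normals. So the numbers that are not good lie in at most $\sigma$ open arcs of length $2\alpha$.

For good $\nu$, evaluate the identity at $y_\nu$ and multiply by $\nu$. Since $\phi(y_\nu)\in X$, each term of the sum over $\phi$ has nonnegative real part. Therefore
$$\operatorname{Re}\,\nu\zeta(My_\nu-v)\ \ge\ \kappa\Big(\max_X\operatorname{Re}\nu\zeta-\operatorname{Re}\nu\zeta(x^\circ)\Big)\ \ge\ 0.\tag{7}$$

First, $M$ is invertible. Otherwise $\zeta M=0$ for some $\zeta\ne0$. Since $4\sigma\alpha<2\pi$, there are infinitely many $\nu$ for which both $\nu$ and $-\nu$ are good. Adding their two inequalities (7) shows that $\operatorname{Re}\nu\zeta$ is constant on $X$. For $\zeta\neq0$ this can hold for at most two values of $\nu$, a contradiction. Thus $z=x_\kappa(p)=M^{-1}v$ is defined and holomorphic on $S_\alpha$.

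Next, let $f$ have linear part $f_0$, and take $\zeta=f_0M^{-1}$. Then $\zeta(My-v)=f(y)-f(z)$. So (7) gives, for every good $\nu$,
$$\operatorname{Re}\nu f(z)\le\operatorname{Re}\nu f(y_\nu)\le\max_X|f|.$$
A closed arc of length $2\sigma\alpha$ cannot be covered by $\sigma$ open arcs of length $2\alpha$. Hence, if $f(z)\neq0$, some good $\nu$ has $|\arg(\nu f(z))|\le\sigma\alpha$. This proves the desired bound for $x_\kappa$.

The bound is uniform in $\kappa$, and $x_\kappa$ converges on positive real weights as $\kappa\downarrow0$. By Vitali's theorem it converges throughout $S_\alpha$ to a holomorphic map satisfying the same bound. Scale invariance follows from $x_\kappa(cp)=x_{\kappa/c}(p)$. ∎

The pole in Proposition 3.3 shows that the order $1/\sigma$ of the angle is optimal, already in dimension three.

### 4.3 Bounding the Regret from Above

Write $U_r=\{\theta\in\mathbb C^I:\|\operatorname{Im}\theta\|_\infty<r\}$ for a finite index set $I$. The following statement is proved in Appendix A.

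**Proposition 4.2.** *There is a universal constant $C$ with the following property. Let $0<r\le1$, and let $F:U_r\to\mathbb C^I$ be holomorphic, with $\|F\|_\infty\le2$ and $F(\mathbb R^I)\subseteq[-1,1]^I$. Define $\theta^{(t)}$ by (1) with $L^{(t)}=F(\theta^{(t)})$. Suppose $T\ge2$ and $\eta\le r/(C\log T)$. Then, for every nonempty $B\subseteq I$, OMWU on the coordinates in $B$ has external regret at most $(\log|B|)/\eta+1$.*

*Proof of Theorem 1.3(2).* Concatenate the players' vectors $\theta_i$, and define
$$F(\theta)[i,\phi]=\Lambda_i\Big(\phi\big(x_i(e^{\theta_i})\big),\ \big(x_j(e^{\theta_j})\big)_{j\ne i}\Big).$$
Take $r=1/(\sigma\sqrt m)$. By Lemma 4.1, $F$ is holomorphic on $U_r$. Applying the lemma to one argument at a time gives
$$\|F\|_\infty\le\cos(1/\sqrt m)^{-m}\le1/\cos1<2.$$
Proposition 4.2 now gives regret $O(\sigma\sqrt m\log K\log T)$. The bound $O(\sqrt{T\log K})$ follows from inequality (9) below with $\eta=\eta_0\sqrt{(\log K)/T}$. ∎

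**Tightness for resets.** Let $0<\kappa\le1$ and $\lambda=\kappa/(1+\kappa)$. Then $x_\kappa(p)=\sum_{j\ge0}\lambda(1-\lambda)^j\phi_p^j(x^\circ)$, as observed in [PM26]. On $U_r$, the normalized weights $e^{\theta}/\sum e^{\theta}$ have $\ell_1$-norm at most $1/\cos r$. For $r=\sqrt{\lambda/m}$, the series is therefore an affine combination of points of $X$ with total absolute weight at most $(1-\frac1{2m})^{-1}$.

Thus $\|F\|_\infty\le2$ again, and the regret is $O(\sqrt{m/\kappa}\,\log K\log T+\kappa T)$ on any convex strategy sets. At $\kappa=T^{-2/3}$ this matches the exponent $1/3$ of Theorem 3.2.

The two algorithms of [ADF+22] avoid the factor $\sigma=n$ in the learning rate, because the total loss along an arborescence is at most $1$.

**Corollary 4.3.** *Consider a normal-form game with losses in $[0,1]$, and let $\eta=1/(C\sqrt m\log T)$. The algorithm SL-OMWU of [ADF+22] has internal regret $O(\sqrt m\log n_i\log T)$. Their Blum–Mansour algorithm BM-OMWU has swap regret $O(\sqrt m\,n_i\log n_i\log T)$.*

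The second bound replaces $O(m\,n_i^4\log n_i\log^4T)$.

*Proof.* Both algorithms keep a coordinate $\theta[a,b]$ for each edge $a\to b$. By the tree theorem [ADF+22, Section 2.1], a positive stochastic matrix $Q$ has stationary distribution $x[j]\propto\sum_{\mathcal T}\prod_{(a,b)\in\mathcal T}Q[a,b]$, summed over arborescences rooted at $j$.

For SL-OMWU, append one coordinate for each arborescence, whose loss is the sum of the losses $x[a](\ell[b]-\ell[a])$ of its edges.

For BM-OMWU, the edge losses are $x[a]\ell[b]$, and $Q[a,b]=e^{\theta[a,b]}/W_a$ with $W_a=\sum_be^{\theta[a,b]}$. Multiplying the tree formula by $\prod_aW_a$ leaves one factor $W_j$ at the root. So we append one coordinate for each arborescence together with an extra edge, possibly a loop, leaving its root. Its loss is again the sum of its edge losses.

In both cases, $x$ is the root marginal of the normalized exponential weights on the appended coordinates. Every loss is multi-affine in the strategies. It lies in $[-1,1]$, because each node has at most one outgoing edge. The $\ell_1$-bound above then shows that Proposition 4.2 applies with $r=1/\sqrt m$.

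Internal regret is the external regret on the set of edges [SL05]. Swap regret is at most the sum of the external regrets on the $n_i$ rows [BM07]. ∎

## 5 A Lower Bound for Arbitrary Regret Minimizers

Here $\mathcal R$ is any deterministic rule mapping past loss vectors to a point of $\Delta^K$. It may depend on $K$, $T$ and the strategy set, but it sees the deviations only through the loss vectors.

*Proof of Theorem 1.4.* We first construct a bad loss sequence, and then a game that produces it.

*The sequence.* Take a Hadamard matrix whose order is a power of two in $[T,2T)$, and let $K$ be twice its order. Let $h_j\in\{\pm1\}^K$ be its $j$th row followed by the negative of that row.

Simulate $\mathcal R$ for $T$ rounds. When it first outputs its $j$th distinct point $q_j$, choose $y_j=\pm h_j/4$ so that $\langle q_j,y_j\rangle\ge0$. Whenever it outputs $q_j$, return the loss vector $y_j-\langle q_j,y_j\rangle\mathbf 1$.

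Suppose $q_j$ occurs $n_j$ times. By orthogonality, the entries of $\sum_jn_jy_j$ have mean square $\sum_jn_j^2/16\ge T/16$. They come in opposite pairs, so one of them is at most $-\sqrt T/4$. The regret is therefore at least $\sqrt T/4$. Extend the list to $T$ distinct points $q_j$, setting $y_j=0$ for the added ones.

*The game.* Choose $v\in\mathbb R^K$ so that the numbers $s_j=\langle v,q_j\rangle$ are distinct. Let
$$X=\{(\lambda,z,b)\in\Delta^T\times\mathbb C^T\times\Delta^K:\ |z_j|\le\lambda_j\text{ for all }j\}.$$
With indices modulo $T$, the numbers
$$r_j=\tfrac12(\lambda_j+\operatorname{Re}z_j)+\tfrac12(\lambda_{j-1}-\operatorname{Re}z_{j-1})$$
form a probability vector. So for $\omega\in(0,1)$ and $a\in\{1,\dots,K\}$, the following defines a deviation $\phi_a$:
$$\lambda_j\mapsto(1-\omega)\lambda_j+\omega r_j,\qquad z_j\mapsto(1-\omega)e^{\mathrm i\omega(v_a-s_j)}z_j+\omega r_j,\qquad b\mapsto e_a.$$
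A fixed point of $\phi_p$ has $b=p$, $r=\lambda$ and $z_j=\chi_j\lambda_j$, where
$$\chi_j=\frac{\omega}{1-(1-\omega)\sum_ap[a]e^{\mathrm i\omega(v_a-s_j)}}\ \longrightarrow\ \frac1{1-\mathrm i(\langle v,p\rangle-s_j)}\qquad(\omega\to0).$$
The condition $r=\lambda$ says that $\lambda_j(1-\operatorname{Re}\chi_j)$ does not depend on $j$. At $p=q_k$, the factor $1-\operatorname{Re}\chi_j$ tends to zero for $j=k$ and to a positive number otherwise. Hence the fixed point is unique for small $\omega$, and its component $\lambda(q_k)$ tends to $e_k$.

For small enough $\omega$ there is therefore a matrix $A$, with entries in $[-\frac12,\frac12]$, such that $A\lambda(q_k)=y_k$ for all $k$. Using primes for the second player's strategy, set
$$\Lambda_1=-\Lambda_2=b^\top A\lambda'-b'^\top A\lambda.$$
Suppose both players use the weights $q_k$. Since $r=\lambda$, every $\phi_a$ leaves the component $\lambda$ of their strategy unchanged. So both observe exactly $y_k-\langle q_k,y_k\rangle\mathbf 1$. By induction, self-play reproduces the simulation. ∎

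## 6 Conclusions and Open Problems

The fast rates of [ADF+22] extend to arbitrary finite sets of linear deviations at a worst-case price proportional to the shadow size. This price can cancel the whole benefit of self-play in dimension three, and can be exponential in the dimension for $0/1$ polytopes. Three questions remain.

- Does Lemma 4.1 hold with $\sigma$ replaced by a polynomial in the number of facets? Our hard polytopes have many facets.
- Is the factor $\log T$ in Theorem 1.3(2) needed in addition to the factor $\sigma\sqrt m\log K$?
- Does Theorem 1.4 extend to randomized regret minimizers?

## References

- [AD11] S. Aaronson, A. Drucker. Advice coins for classical and quantum computation. ICALP 2011.
- [ADF+22] I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich, T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. STOC 2022.
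- [AFS23] I. Anagnostides, G. Farina, T. Sandholm. Near-optimal Φ-regret learning in extensive-form games. ICML 2023.
- [ALM26] O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113.
- [BM07] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- [DD46] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat., 1946.
- [DEEK26] Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078.
- [DFG21] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.
- [GGM08] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML 2008.
- [Ha26] J. Ha. A logarithmic regret bound for Optimistic Hedge in general-sum games. arXiv:2609.19677.
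- [HC70] M. Hellman, T. Cover. Learning with finite memory. Ann. Math. Statist., 1970.
- [HL26] J. Ha, H. Luo. Cautiously adaptive Optimistic Hedge in general-sum games. arXiv:2611.41020.
- [LFO26] M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166.
- [Mai26] T. Mai. Constant swap regret in general-sum games via two-scale higher-order optimism. arXiv:2609.16751.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [PM26] V. Pollatos, A. Marchesi. Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081.
- [SALS15] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.
- [SL05] G. Stoltz, G. Lugosi. Internal regret in on-line portfolio selection. Machine Learning, 2005.
- [SP26] A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

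## A Proof of Proposition 4.2

Let $H=\lceil\log_2T\rceil$. By the choice of $C$, we may assume that $\eta H/r$ is below any given universal constant. Norms are sup norms, and the dynamics are continued beyond round $T$. Write $D_h$ for the $h$th forward difference in time.

### A.1 Higher-Order Smoothness

We first show that
$$\|(D_hL)^{(t)}\|\le4\cdot8^{-h}\qquad(0\le h\le H,\ t\ge H).\tag{8}$$

**Reducing to a one-step recursion.** Let $u^{(t)}=-\eta\sum_{s\le t}L^{(s)}$. Then $u^{(t-1)}=u^{(t)}+\eta L^{(t)}$ and $L^{(t)}=F(u^{(t-1)}-\eta L^{(t-1)})$. Define $G_0=0$ and
$$G_{j+1}(u)=F\big(v-\eta G_j(v)\big),\qquad\text{where }v=u+\eta G_j(u).$$
By induction, $G_j$ is holomorphic and bounded by $2$ on $U_{r-4j\eta}$, and it is real on real inputs. For $j\le H$ this domain contains $U_{r/2}$. By Cauchy's estimate, $F$ and these $G_j$ are $\lambda$-Lipschitz on $\mathbb R^I$, with $\lambda=4/r$.

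Let $e_j=\sup_{t\ge j}\|L^{(t)}-G_j(u^{(t)})\|$, so that $e_0\le1$. For $t\ge j+1$ and $u=u^{(t)}$,
$$\|v-u^{(t-1)}\|\le\eta e_j,\qquad\|G_j(v)-L^{(t-1)}\|\le(1+\lambda\eta)e_j\le2e_j.$$
Hence $e_{j+1}\le3\lambda\eta e_j\le e_j/16$, and $e_H\le16^{-H}$.

Write $G=G_H$, and fix $t\ge H$ and $1\le h\le H$. Set $v_0=u^{(t+h)}$ and $v_{s+1}=v_s+\eta G(v_s)$. For $s\le h$, the quantity
$$E_s=e_H+\lambda\|v_s-u^{(t+h-s)}\|$$
bounds $\|G(v_s)-L^{(t+h-s)}\|$. It grows by a factor of at most $1+\lambda\eta$ per step, so $E_s\le2\cdot16^{-H}$.

**Differences as mixed derivatives.** For $z\in\mathbb C^h$, start at $v_0$ and apply $v\mapsto v+z_s\eta G(v)$ for $s=1,\dots,h$. Let $\Psi(z)$ be the value of $G$ at the endpoint. Since $18\eta H<r/2$, the map $\Psi$ is holomorphic and bounded by $2$ near the closed polydisc of radius $9$.

For $z\in\{0,1\}^h$ with $s$ ones, $\Psi(z)=G(v_s)$. Therefore
$$\sum_{s=0}^h(-1)^{h-s}\binom hsG(v_s)=\int_{[0,1]^h}\partial_1\cdots\partial_h\Psi.$$
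By Cauchy's estimate, the right side has norm at most $2\cdot8^{-h}$. The left side is within $2^{h+1}16^{-H}\le2\cdot8^{-h}$ of $(-1)^h(D_hL)^{(t)}$. This proves (8), the case $h=0$ being immediate.

### A.2 Completing the Proof

Restrict all vectors to $B$. We use [DFG21, Lemma 4.1], rescaled to losses in $[-1,1]$. It gives a universal $\eta_0>0$ such that, for $\eta\le\eta_0$ and any such losses, the external regret of OMWU is at most
$$\frac{\log|B|}\eta+\eta\sum_{t=1}^T\Big(\operatorname{Var}_{p^{(t)}}\big(L^{(t)}-L^{(t-1)}\big)-\frac14\operatorname{Var}_{p^{(t)}}\big(L^{(t-1)}\big)\Big).\tag{9}$$
Define
$$A_h^2=\sum_{t=H}^{T-1}\operatorname{Var}_{p^{(t+1)}}\big((D_hL)^{(t)}\big).$$
The sum in (9) is at most $4H+A_1^2-A_0^2/4$. Since $\eta(4H+256)\le1$, it suffices to show that $A_1\le A_0/2$ or $A_1\le16$.

For an ordered pair $(j,k)\in B^2$, put $w_t=\frac12p^{(t+1)}[j]\,p^{(t+1)}[k]$. The variance of a vector $y$ under $p^{(t+1)}$ is the sum over pairs of $w_t(y[j]-y[k])^2$. Consecutive weights differ by a factor of at most $e^{12\eta}\le1+\gamma$, where $\gamma=13\eta$.

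Fix $1\le h<H$. Let $a_t,b_t,c_t$ be the differences of $L[j]-L[k]$ of orders $h-1,h,h+1$ at time $t$. Then
$$w_tb_t^2=\big(w_{t+1}a_{t+1}b_{t+1}-w_ta_tb_t\big)-(w_{t+1}-w_t)a_{t+1}b_{t+1}-w_ta_{t+1}c_t.$$
Sum over pairs and over $H\le t\le T-1$. There are four boundary contributions: the two ends of the telescoping sum, and the terms with $t=T-1$ in the other two sums. By (8), each is at most $256\cdot64^{-h}$. Applying Cauchy–Schwarz to the rest gives
$$A_h^2\le A_{h-1}\big((1+\gamma)A_{h+1}+\gamma A_h\big)+1024\cdot64^{-h}.\tag{10}$$

Suppose that $A_1>A_0/2$ and $A_1>16$. Put $\xi_1=\frac12$ and $\xi_{h+1}=\xi_h-4^{-h-1}-2\gamma$. As $\gamma H\le1/12$, we have $\xi_h\ge1/4$ for $h\le H$. We claim that
$$A_h\ge\xi_hA_{h-1}\quad\text{and}\quad A_h\ge64\cdot4^{-h}\qquad(1\le h\le H).$$
Both hold for $h=1$. If they hold for some $h<H$, the last term of (10) is at most $4^{-h-1}A_h^2$, and so
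$$A_{h+1}\ge\frac{(1-4^{-h-1})\xi_h-\gamma}{1+\gamma}\,A_h\ge\xi_{h+1}A_h.$$
This proves the claim. But (8) gives $A_H\le4\cdot8^{-H}\sqrt T<64\cdot4^{-H}$, a contradiction. ∎
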